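# WHAT DEEP ONE-CLASS CLASSIFICATION LEARNS: AN OUTLIER-EXPOSURE VIEWPOINT ON WEIGHT DECAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep one-class classification (DOCC) trains a bias-free ReLU network to send normal data to a fixed center. A constant map minimizes its data term, so it is unclear why the objective should detect anything. We show that, for unit-norm inputs, weight decay supplies the missing anomalies: at every depth, it dominates an outlier-exposure loss on uniformly distributed inputs. This lets us solve the nonconvex population objective when the normal density $p$ is smooth, positive and antipodally symmetric and the effective weight decay is small. At every depth and output dimension, the score of the global minimizers then converges with the width to exactly $\varepsilon^2/p^2$, for an explicit $\varepsilon$. This is the optimal ranking against uniform anomalies. A finite-sample bound gives consistency for all symmetric distributions with $\int 1/p<\infty$. For arbitrary distributions and small effective weight decay, we characterize exactly when wide minimizers collapse to a constant. Finally, we study training as the weight decay vanishes and the width and sample size grow. With one hidden layer, scalar output and smooth positive symmetric $p$, gradient flow from Gaussian initialization reaches the optimal score and keeps it forever. In deeper networks, gradient descent attains it at an explicit time without any symmetry, provided $\int 1/p<\infty$.

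## 1 INTRODUCTION

Anomaly detection (AD) asks for a score that is large where normal data are rare. Steinwart et al. (2005) formalized it as classification of the normal distribution against a uniform one. The optimal detectors then threshold the normal density.

Deep One-Class Classification (DOCC), also called Deep SVDD (Ruff et al., 2018), is a standard deep AD method. It sees no second class and models no density. It pulls representations toward a center and adds weight decay. A constant representation fits the data perfectly, a failure known as *hypersphere collapse*. Common remedies are to remove the biases, add regularizers (Chong et al., 2020), or expose the network to auxiliary outliers (Hendrycks et al., 2019; Ruff et al., 2020). Recent work argues that the objective has no mechanism aligning its score with the density (Abu Zaid et al., 2025), and that detectors of this type owe their success to not converging (De Melo Costa et al., 2026).

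Existing theory leaves the matter open. The neural detector of Zhou et al. (2026b) is provably optimal, but it is trained on synthetic anomalies. The closest work, Anonymous (2026), describes how DOCC training displaces an unseen input near initialization. It treats weight decay as an error term, and asks when normal and anomalous inputs respond to training in systematically different ways.

In this work, we show that weight decay itself creates such a difference. The weight norm of a bias-free ReLU network controls its mean output over the whole input sphere, with a sharp constant at every depth. Weight decay therefore pushes all inputs away from the center with equal force, while the data pull an input back in proportion to its density. The two forces balance at a distance proportional to $1/p(x)$.

Our contributions, all for unit-norm inputs, are the following.

- We prove that weight decay dominates an outlier-exposure loss. For smooth positive symmetric densities and small effective weight decay, this identifies the wide global minimizers at every depth (Sec. 3.1–3.2).
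- We prove a finite-sample bound for all near-minimizers. It makes DOCC consistent for the optimal AUROC and for density level sets, for symmetric distributions with $\int1/p<\infty$ (Sec. 3.3).
- For arbitrary data and small effective weight decay, we give a necessary and sufficient condition for the collapse of wide population minimizers. It shows that symmetry cannot simply be dropped above (Sec. 3.4).
- We prove that training finds the optimal score. For shallow scalar networks and smooth positive symmetric densities this holds at all late times. For deep networks and $\int 1/p<\infty$ it holds at an explicit time (Sec. 4).

Appendix A discusses further related work.

## 2 DEEP ONE-CLASS CLASSIFICATION

This section fixes the model, which is that of Anonymous (2026).

**One-class AD setting.** Inputs lie on $\mathbb S^{d-1}$, $d\ge2$, and $U$ is the uniform distribution. Densities are taken with respect to $U$. We observe $n$ independent samples from the normal distribution $P$, with empirical measure $P_n$. We write $Qf=\int f\,dQ$ and $\|\cdot\|_Q$ for the $L^2(Q)$ norm. We call $P$ *symmetric* if it is invariant under $x\mapsto-x$.

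**Deep ReLU network.** With $\sigma(u)=u_+$, $h^0(x)=x$, depth $L\ge1$ and width $m$, let
$$h^\ell(x)=\sqrt{2/m}\,\sigma\big(W^\ell h^{\ell-1}(x)\big),\qquad \phi_{\mathbf W}(x)=Ah^L(x)\in\mathbb R^s .$$
The fixed matrix $A$ has independent uniform $\pm1$ entries and columns $a_1,\dots,a_m$. The trainable parameters are $\mathbf W=(W^1,\dots,W^L)$.

**DOCC score and objective.** Fix a center $\mathbf c$ with $\|\mathbf c\|=1$ and let $\lambda>0$. The score is $S_{\mathbf W}(x)=\|\phi_{\mathbf W}(x)-\mathbf c\|^2$. The empirical and population objectives are
$$F_n(\mathbf W)=\tfrac12P_nS_{\mathbf W}+\tfrac\lambda2\|\mathbf W\|_2^2,\qquad F(\mathbf W)=\tfrac12PS_{\mathbf W}+\tfrac\lambda2\|\mathbf W\|_2^2 .$$

**Effective weight decay.** Let $\gamma=\int\sigma(x_1)\,dU\ge(2\pi d)^{-1/2}$, $v_j=(a_j\cdot\mathbf c)_+$ and $\alpha^2=2\|v\|^2/m$. Then $\alpha\to1$ as $m\to\infty$, and we assume $\alpha>0$. Define
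$$\Lambda=\frac{\lambda\,(m/2)^{1-1/L}}{(\alpha\gamma)^{2/L}},\qquad N(\mathbf W)=\alpha\gamma\Big(\frac2m\Big)^{\frac{L-1}2}\prod_{\ell=1}^L\|W^\ell\|_{\mathrm F},\qquad \Psi(M)=\frac L2M_+^{2/L}.$$
We call $\Lambda$ the *effective weight decay*. Unless stated otherwise, $C$ denotes absolute constants.

## 3 AN OUTLIER-EXPOSURE VIEW OF DEEP ONE-CLASS CLASSIFICATION

This section studies the objective itself and uses no linearization. The proofs are in Appendices B and C.

### 3.1 How Weight Decay Acts on Unseen Inputs

Call a distribution $\nu$ on the sphere *uniform-like* if no single neuron distinguishes it from $U$ on average:
$$\int\sigma(w\cdot x)\,d\nu(x)=\gamma\|w\|\quad\text{for all }w .$$
Equivalently, $\nu$ has mean zero and its symmetrization is $U$ (Appendix B). The main example is $U$ itself.

**Theorem 1 (Weight decay dominates outlier exposure).** *For every depth, width, $\mathbf W$ and uniform-like $\nu$,*
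$$\int(\mathbf c\cdot\phi_{\mathbf W})_+\,d\nu\le N(\mathbf W),\qquad \frac\lambda2\|\mathbf W\|_2^2\ge\Lambda\Psi\big(N(\mathbf W)\big).$$

Thus $F\ge\frac12PS_{\mathbf W}+\Lambda\Psi\big(U(\mathbf c\cdot\phi_{\mathbf W})_+\big)$. The last term charges the network for mapping uniform outliers toward the center, although none is ever sampled.

For intuition, substitute $\phi=(1-\Lambda g)\mathbf c$. To leading order the bound becomes a constant plus $\Lambda^2(\frac12Pg^2-Ug)$. This is the least-squares criterion for the density ratio $dU/dP$ (Kanamori et al., 2009).

### 3.2 What the Global Minimizers Compute

**Assumption 1.** *Some uniform-like $\nu$ has a density $q=d\nu/dP$ with $\chi:=Pq^2<\infty$, and $\Lambda\le1/(8L\chi)$.*

If the absolutely continuous part of $P$ has density $p$ with $\int p^{-1}dU<\infty$, we may take $\nu=U$. Then $q=1/p$ holds $U$-almost everywhere. This covers every distribution contaminated with a positive fraction of uniform noise.

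Let $\varepsilon$ be the solution in $[\Lambda/2,2\Lambda]$ of $\varepsilon=\Lambda(1-\varepsilon\chi)^{2/L-1}$, and set
$$F^\star=\tfrac12\varepsilon^2\chi+\Lambda\Psi(1-\varepsilon\chi).$$
Let $\mathcal Z$ be the set of functions $\int\sigma(w\cdot x)\,d\mu(w)$ with $\mu$ a finite nonnegative measure on the sphere. Define the approximation error
$$\mathcal A(\varepsilon)=\inf\{\|g-q\|_P:\ 1-\varepsilon g\in\mathcal Z,\ Ug=\chi\}.$$

**Theorem 2 (Solution of the DOCC objective).** *Under Assumption 1, the following hold for all $L$ and $s$.*

*(a) At every width, every $\mathbf W$ satisfies*
$$F(\mathbf W)\ge F^\star+\tfrac13\big\|\phi_{\mathbf W}-(1-\varepsilon q)\mathbf c\big\|_P^2 .$$

*(b) If $m\ge96/\delta$, then with probability at least $1-\delta$ over $A$,*
$$\min F\le F^\star+\varepsilon^2\mathcal A(\varepsilon)^2+\frac{Csd}{\delta m}.$$

*(c) If $q$ is even, then $\mathcal A(\varepsilon)\to0$ as $\varepsilon\to0$. If $q$ is also $C^\infty$, then $\mathcal A(\varepsilon)=0$ for all small $\varepsilon$.*

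Let $p$ be smooth, positive and even, and fix a small $\Lambda$. By Theorem 2, every global minimizer lies within squared $L^2(P)$ distance $Csd/(\delta m)$ of the map $(1-\varepsilon/p)\mathbf c$, whose score is
$$S(x)=\frac{\varepsilon^2}{p(x)^2}.$$
This formula is exact at positive weight decay, with no smoothing bias. Depth enters only through $\varepsilon$, and the output dimension does not enter.

The theorem also solves some asymmetric cases. Let $\bar p(x)=\frac12(p(x)+p(-x))$, with $\int\bar p^{-1}dU<\infty$. If $\int x\,p/\bar p\,dU=0$, then $\nu=P/\bar p$ is uniform-like and $q=1/\bar p$ is even. The limiting score then ranks inputs by $\bar p$, however deep the network is.

### 3.3 Why the Learned Score Ranks Anomalies Optimally

**Theorem 3 (Finite-sample guarantee).** *Let $m\ge96/\delta$. With probability at least $1-\delta$ over $A$ and the sample, the following holds whenever Assumption 1 holds and $\Lambda\ge Csd/(\delta m)$. Every $\mathbf W$ with $F_n(\mathbf W)\le\min F_n+\Delta_{\rm opt}$, where $\Delta_{\rm opt}\le\Lambda/2$, satisfies*
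$$\Big\|\frac{\sqrt{S_{\mathbf W}}}\varepsilon-q\Big\|_P^2\le3\mathcal A(\varepsilon)^2+\frac C{\varepsilon^2}\Big(\Delta_{\rm opt}+\frac{sd}\delta\Big(\frac1m+\sqrt{\frac Ln}\Big)\Big).$$

Let AUROC be measured for normal inputs from $P$ and anomalies from $U$, counting ties as one half. Let $\mathrm{AUROC}^\star$ be its maximum over all scores. For $q=dU/dP$, Appendix B shows that every score $g$ satisfies
$$\mathrm{AUROC}^\star-\mathrm{AUROC}(g)\le\|g-q\|_P,\qquad U|g-q|\le\sqrt\chi\,\|g-q\|_P .\tag{1}$$

Now let $P$ be symmetric with $\int p^{-1}dU<\infty$. Suppose $\Lambda\to0$, $\Lambda^2m\to\infty$, $\Lambda^4n\to\infty$ and $\Delta_{\rm opt}=o(\Lambda^2)$. Then the AUROC of DOCC converges in probability to $\mathrm{AUROC}^\star$. Moreover, $\{S_{\mathbf W}\le\varepsilon^2/\rho^2\}$ converges in $U$-measure to $\{p\ge\rho\}$ for every $\rho>0$ with $U(p=\rho)=0$. No smoothness is needed.

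### 3.4 When the Hypersphere Collapses

Removing biases prevents a finite network from being a nonzero constant on the sphere. A wide network can still approach one. The next result determines when the objective prefers to do so.

**Theorem 4 (Characterization of collapse).** *Let $P$ be any distribution on the sphere. Fix $L$, $s$ and $\Lambda\in(0,1/(8L)]$. At width $m$, let $A$ consist of the first $m$ columns of one infinite random sign matrix, and let $\mathbf W_m$ minimize $F$ with effective weight decay $\Lambda$. Almost surely:*

*(a) If $P$ is uniform-like, then $\phi_{\mathbf W_m}$ converges uniformly on the sphere to a constant.*

*(b) Otherwise, no subsequence of $\phi_{\mathbf W_m}$ converges uniformly on the sphere to a constant.*

For example, let $d\ge3$ and let $P$ be uniform on $\{x_1x_2x_3>0\}$. Half of the sphere contains no normal data. Yet $P$ is uniform-like, so the minimizers collapse at every depth.

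## 4 BEYOND GLOBAL MINIMIZERS: THE EFFECT OF GRADIENT TRAINING

We now train on $F_n$, starting from independent $\mathcal N(0,1)$ weights. In this section $\nu=U$.

### 4.1 Gradient Flow Reaches the Optimum and Stays There

Let $L=s=1$ and $\mathbf c=1$, and let $w_j$ be the rows of $W^1$. A *gradient flow* is a locally absolutely continuous curve that satisfies, for almost every $t$,
$$\dot w_j=\sqrt{2/m}\,a_jP_n\big[(1-\phi_{\mathbf W})\sigma'_j\,x\big]-\lambda w_j .$$
Here $\sigma_j'(x)$ is any subgradient of $\sigma$ at $w_j\cdot x$.

**Theorem 5 (Optimal detection without early stopping).** *Let $L=s=1$ and $d\ge3$, and let $P$ have a positive even $C^\infty$ density $p$. There is an absolute constant $C_0$ such that the following holds. If $\lambda\to0$, $n\ge\lambda^{-C_0}$ and $\lambda^{-C_0}\le m\le\exp(\lambda^{-1/20})$, then*
$$\sup_{t\ge\lambda^{-1}\log m}\left(\Big\|\frac{\sqrt{S_{\mathbf W(t)}}}\varepsilon-\frac1p\Big\|_P+\frac{F(\mathbf W(t))-\min F}{\lambda^2}\right)\to0$$
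*in probability, uniformly over gradient flows.*

At these times $\|\mathbf W(t)\|_2=O(1)$, whereas $\|\mathbf W(0)\|_2\approx\sqrt{md}$. The weights have therefore left the neighborhood of initialization in which linearization bounds apply. The proof, in Appendix D, follows the flow through the transition in which the neurons with $a_j=-1$ shrink toward zero.

### 4.2 Deep Networks Attain the Optimal Score Without Symmetry

Consider gradient descent (GD), $\mathbf W(t+1)=\mathbf W(t)-\eta\nabla F_n(\mathbf W(t))$, with $\sigma'(0)=0$.

**Theorem 6 (GD in deep networks).** *Let $q=dU/dP\in L^2(P)$. Fix $L\ge2$, $s\ge1$, $0<\eta\le1/(2L)$ and $\frac1{3L-2}<\vartheta<\frac1{2L-2}$. Set $T=\lceil\vartheta\log(1/\lambda)/(\eta\lambda)\rceil$. There are deterministic numbers $\varepsilon_\lambda>0$ such that, for every $\delta>0$,*
$$\lim_{\lambda\to0}\limsup_{n\to\infty}\limsup_{m\to\infty}\Pr\Big(\big\|\sqrt{S_{\mathbf W(T)}}/\varepsilon_\lambda-q\big\|_P>\delta\Big)=0 .$$

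The proof is in Appendix E. For $p=1+\frac12\operatorname{sign}(x_1x_2x_3)$, Theorems 4 and 6 both apply. GD passes through an asymptotically optimal detector, while the wide global minimizers have a constant limiting score.

## 5 CONCLUSION AND LIMITATIONS

Weight decay gives DOCC an implicit uniform anomaly class. Under the stated assumptions, this determines the minimizers at every depth, explains their optimality, and decides when they collapse.

Our results concern fully connected networks on unit-norm inputs, and optimality is against uniform anomalies. Data confined to a small part of the sphere are covered only by Theorems 1 and 4. How small $\Lambda$ must be depends on $p$ and $d$, and we do not claim minimax rates. The guarantee for all late times is proved only for $L=s=1$, with a large polynomial width and sample size. Theorem 6 gives no rates.

# Appendix

## A FURTHER RELATED WORK

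**Theory of anomaly detection.** Vert & Vert (2006) proved level-set consistency of the one-class SVM with a shrinking Gaussian bandwidth. There too the regularizer determines the limit, but the problem is convex. Que & Belkin (2013) estimate density ratios through an integral equation of the kind that appears in Appendix E.

**Weight decay in ReLU networks.** The passage from squared norms to products of norms, and layerwise peeling, are standard (Neyshabur et al., 2015; Golowich et al., 2018). Ergen & Pilanci (2021) solve regularized deep ReLU problems by duality for whitened or rank-one data. The class $\mathcal Z$ consists of support functions of zonoids, linked to ReLU networks by Bach (2017). Basri et al. (2019) noted that shallow bias-free networks compute only even plus linear functions. The decay of the tangent kernel used in Appendix E was described by Lewkowycz & Gur-Ari (2020). Lyu et al. (2024) showed that weight decay eventually drives homogeneous networks out of the kernel regime.

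## B FORMAL GUARANTEES FOR SEC. 3.1–3.3

We use two classical facts (Schneider, 2014, Sec. 3.5). An even measure $\nu$ on the sphere is determined by $w\mapsto\int|w\cdot x|\,d\nu(x)$. Every even $C^\infty$ function equals $\int|w\cdot x|\psi(w)\,dU(w)$ for some even continuous $\psi$.

Since $\sigma(u)=(|u|+u)/2$, the first fact gives the equivalent description of uniform-like distributions. Also $b\cdot x=2d\int\sigma(w\cdot x)(b\cdot w)\,dU(w)$. Hence every sum $g$ of an even $C^\infty$ function and a linear function can be written as
$$g(x)=\gamma^{-1}\int\sigma(w\cdot x)\psi(w)\,dU(w)\quad\text{with }\psi\text{ bounded}.\tag{2}$$
The constant $1$ has $\psi=1$, so $1+tg\in\mathcal Z$ for small $|t|$.

*Proof of Theorem 1.* Let $H^\ell=\int h^\ell d\nu$ and let $w_j^\ell$ be the rows of $W^\ell$. Then $\|H^1\|=\sqrt{2/m}\,\gamma\|W^1\|_{\mathrm F}$. For $\ell\ge2$ we have $h^{\ell-1}\ge0$, so $\sigma(w_j^\ell\cdot h^{\ell-1})\le(w_j^\ell)_+\cdot h^{\ell-1}$. Integrating and applying Cauchy–Schwarz to each row gives
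$$\|H^\ell\|\le\sqrt{2/m}\,\|(W^\ell)_+\|_{\mathrm F}\|H^{\ell-1}\|.$$
Finally, $(\mathbf c\cdot\phi_{\mathbf W})_+\le v\cdot h^L$ and $\|v\|=\alpha\sqrt{m/2}$. With $\widetilde{\mathbf W}=(W^1,(W^2)_+,\dots,(W^L)_+)$ we obtain
$$\int(\mathbf c\cdot\phi_{\mathbf W})_+d\nu\le N(\widetilde{\mathbf W})\le N(\mathbf W).\tag{3}$$
The second claim is the AM–GM inequality, because $\Lambda\Psi(N)=\frac{\lambda L}2\prod_\ell\|W^\ell\|_{\mathrm F}^{2/L}$. □

We next show that Theorem 1 is asymptotically tight on $\mathcal Z$, by Maurey's sampling argument. Since $\mathbf c\cdot Av=\|v\|^2$, we can write $Av/\|v\|^2=\mathbf c+\xi$ with $\xi\perp\mathbf c$. Put $E_A=\gamma^{-2}(2\|\xi\|^2+4s/m)$.

**Lemma 1.** *Let $\alpha^2\ge\frac12$, let $f\in\mathcal Z$ have $M=Uf\in(0,1]$, and let $Q$ be any distribution on the sphere. There is a $\mathbf W$ such that, for every uniform-like $\nu$,*
$$N(\mathbf W)=\nu(\mathbf c\cdot\phi_{\mathbf W})=M,\qquad\tfrac\lambda2\|\mathbf W\|_2^2=\Lambda\Psi(M),\qquad\|\phi_{\mathbf W}-f\mathbf c\|_Q^2\le E_A .$$
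*If $m\ge96/\delta$, then $\alpha^2\ge\frac12$ and $E_A\le Csd/(\delta m)$ with probability at least $1-\delta/2$.*

*Proof.* A measure representing $f$ has mass $M/\gamma$. Draw $\omega_1,\dots,\omega_m$ independently from its normalization. For $L=1$, take $w_j\propto v_j\omega_j$. For $L\ge2$, take $w_j^1\propto\omega_j$, $W^\ell\propto\mathbf 1\mathbf 1^\top$ for $1<\ell<L$, and $W^L\propto v\mathbf 1^\top$. Scale the layers to have equal Frobenius norms and $N(\mathbf W)=M$. Then AM–GM is an equality. In the two cases, respectively,
$$\phi_{\mathbf W}(x)=\frac M{\gamma\|v\|^2}\sum_ja_jv_j\sigma(\omega_j\cdot x),\qquad\phi_{\mathbf W}(x)=(\mathbf c+\xi)\frac M{\gamma m}\sum_j\sigma(\omega_j\cdot x).$$
In both, $\nu(\mathbf c\cdot\phi_{\mathbf W})=M$ and $\mathbb E\phi_{\mathbf W}(x)=f(x)(\mathbf c+\xi)$, where $0\le f\le1/\gamma$. The variances are at most $s/(\gamma^2\|v\|^2)\le4s/(\gamma^2m)$ and $(1+\|\xi\|^2)/(\gamma^2m)$. So the expected squared error is at most $E_A$, and some draw achieves this.

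The variable $\alpha^2$ has mean $1$ and variance at most $6/m$. The vector $\alpha^2(\mathbf c+\xi)=\frac2m\sum_ja_jv_j$ has mean $\mathbf c$ and total variance at most $2s/m$. Thus $\mathbb E\|\alpha^2\xi\|^2\le2s/m$. The inequalities of Chebyshev and Markov finish the proof. □

*Proof of Theorem 2.* The map $\varepsilon\mapsto\Lambda(1-\varepsilon\chi)^{2/L-1}$ is a contraction of $[\Lambda/2,2\Lambda]$, so $\varepsilon$ is well defined. We have $\varepsilon\chi L\le\frac14$ and $M_0:=1-\varepsilon\chi\ge\frac34$.

(a) For $a=2/L$ and all real $y$,
$$y_+^a\ge1+a(y-1)-(y-1)^2 .$$
For $a=2$ this follows from convexity. For $y\le0$ the right side is negative. For $a\le1$ and $y>0$, use $y^a\ge y/(1+(1-a)(y-1))\ge y(1-(1-a)(y-1))$. Taking $y=M/M_0$ gives, for all real $M$,
$$\Lambda\Psi(M)\ge\Lambda\Psi(M_0)+\varepsilon(M-M_0)-\frac{(M-M_0)^2}{6\chi},\tag{4}$$
because $\varepsilon L/(2M_0)\le1/(6\chi)$.

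Let $G=\phi_{\mathbf W}-(1-\varepsilon q)\mathbf c$ and $M=\nu(\mathbf c\cdot\phi_{\mathbf W})$. Then $M-M_0=P[q\,\mathbf c\cdot G]$, so $(M-M_0)^2\le\chi\|G\|_P^2$. Expanding $\phi_{\mathbf W}-\mathbf c=G-\varepsilon q\mathbf c$ gives
$$\tfrac12PS_{\mathbf W}=\tfrac12\|G\|_P^2-\varepsilon(M-M_0)+\tfrac12\varepsilon^2\chi .\tag{5}$$
By Theorem 1, the penalty is at least $\Lambda\Psi(M)$. When (4) and (5) are added, the linear terms cancel, which proves (a).

(b) Take $g$ admissible in the definition of $\mathcal A(\varepsilon)$. Apply Lemma 1 with $f=1-\varepsilon g$ and $Q=P$. The resulting network has $N=M=M_0$ and penalty $\Lambda\Psi(M_0)$. By (5), its objective is $F^\star+\frac12\|G\|_P^2\le F^\star+\varepsilon^2\|g-q\|_P^2+E_A$.

(c) Even polynomials are dense among the even functions in $L^2(P)$, so choose even polynomials $g_k\to q$. Since $\nu$ symmetrizes to $U$, we have $Ug_k=\nu g_k=P[qg_k]\to\chi$. After adding constants that tend to zero, $Ug_k=\chi$. By (2), each $g_k$ is admissible for small $\varepsilon$. If $q$ is smooth, take $g=q$. □

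**Lemma 2.** *For fixed $A$ with $\alpha^2\ge\frac12$, we have $\mathbb E\sup_{N(\mathbf W)\le3}|F_n(\mathbf W)-F(\mathbf W)|\le Csd\sqrt{L/n}$.*

*Proof.* Each coordinate of $\phi_{\mathbf W}$ is a bias-free ReLU network with $L+1$ matrices. Their Frobenius norms have product $\sqrt2N(\mathbf W)/(\alpha\gamma)\le B:=6/\gamma\le C\sqrt d$. Such networks are bounded by $B$. By homogeneity and Golowich et al. (2018, Theorem 1), their Rademacher complexity on unit inputs is at most $B(\sqrt{2(L+1)\log2}+1)/\sqrt n$. The loss of each coordinate is $(B+1)$-Lipschitz on $[-B,B]$. Apply symmetrization and contraction, and sum over the $s$ coordinates. □

*Proof of Theorem 3.* With probability at least $1-\delta$, the event of Lemma 1 holds and the supremum $Y$ in Lemma 2 is at most $Csd\sqrt{L/n}/\delta$. The lower bound on $\Lambda$ ensures $E_A\le\Lambda$. Lemma 1 with $f=1$ and $Q=P_n$ then gives $\min F_n\le\Lambda L/2+\Lambda/2$. By Theorem 1, $N(\mathbf W)^{2/L}\le1+2/L$, so $N(\mathbf W)\le3$.

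The networks built in the proof of Theorem 2(b) also have $N\le3$. Hence
$$F(\mathbf W)\le F^\star+\varepsilon^2\mathcal A(\varepsilon)^2+E_A+\Delta_{\rm opt}+2Y .$$
Conclude with Theorem 2(a) and the pointwise bound $|\sqrt{S_{\mathbf W}}-\varepsilon q|\le\|G\|$. □

*Proof of (1).* For independent $X,X'\sim P$,
$$\mathrm{AUROC}(g)=\tfrac12+\tfrac14\mathbb E\big[(q(X')-q(X))\operatorname{sign}(g(X')-g(X))\big],$$
which is maximal at $g=q$. The integrand falls short of $|q(X')-q(X)|$ only if $g$ ties or misorders the pair. In that case the shortfall is at most $2|q(X')-q(X)|\le2|g-q|(X)+2|g-q|(X')$. This gives the first bound. The second is Cauchy–Schwarz. □

## C FORMAL GUARANTEES FOR SEC. 3.4

*Proof of Theorem 4.* By the strong law of large numbers, $\alpha\to1$ and $E_A\to0$. Define $\varepsilon$, $M_0=1-\varepsilon$ and $F^\star$ with $\chi=1$.

(a) Take $\nu=P$ and $q=1$, so that $\mathcal A(\varepsilon)=0$. The proof of Theorem 2 gives $F(\mathbf W_m)\to F^\star$ and $\|\phi_{\mathbf W_m}-M_0\mathbf c\|_P\to0$. The penalty therefore tends to $\Lambda\Psi(M_0)$. By Theorem 1 and (3), both $N(\mathbf W_m)$ and $N(\widetilde{\mathbf W}_m)$ tend to $M_0>0$. It follows that $\|W^\ell-(W^\ell)_+\|_{\mathrm F}/\|W^\ell\|_{\mathrm F}\to0$ for each $\ell\ge2$.

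Replace one layer at a time and use the bound on the product of norms from Lemma 2. This shows that $\phi_{\mathbf W_m}-\phi_{\widetilde{\mathbf W}_m}\to0$ uniformly. The map $\phi_{\widetilde{\mathbf W}_m}$ is linear in $h^1$, so it is the sum of an even and a linear function.

The maps $\phi_{\mathbf W_m}$ are uniformly bounded and uniformly Lipschitz. It thus suffices to identify each uniform subsequential limit $\phi$. Each coordinate of $\phi-M_0\mathbf c$ has the form $g(x)+b\cdot x$ with $g$ even, and it vanishes on $K=\operatorname{supp}P$. So $g=-b\cdot x$ on $K$ and $g=b\cdot x$ on $-K$. These two closed sets cover the sphere, because $P$ symmetrizes to $U$.

Suppose $b\ne0$. Then $K$ and $-K$ are disjoint inside the connected set $\{b\cdot x>0\}$, so one of them misses it. Hence $b\cdot x$ does not change sign on $K$. As $P$ has mean zero, $K\subset b^\perp$, a contradiction. Thus $b=0$ and $g=0$.

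(b) Suppose $\phi_{\mathbf W_m}\to y\in\mathbb R^s$ uniformly along a subsequence. Along it, Theorem 1 with $\nu=U$ and (4) give
$$\liminf F(\mathbf W_m)\ge\tfrac12(1-\mathbf c\cdot y)^2+\Lambda\Psi(\mathbf c\cdot y)\ge F^\star .$$
Some $\sigma(w\cdot x)$ has different means under $P$ and $U$. Approximate its even part uniformly by an even polynomial, subtract a constant, and change sign if needed. This yields an even plus linear polynomial $g$ with $Ug=0$ and $Pg>0$. For small $t>0$ we have $M_0+tg\in\mathcal Z$ by (2). Lemma 1 then gives
$$\limsup F(\mathbf W_m)\le\tfrac12\|\varepsilon-tg\|_P^2+\Lambda\Psi(M_0)<F^\star ,$$
a contradiction. □

## D FORMAL GUARANTEES FOR SEC. 4.1

We compare the flow with an explicit trajectory until $F_n\le F^\star+o(\lambda^2)$. Monotonicity of $F_n$ and Theorem 2(a) then control all later times.

In this appendix, constants may depend on $d$ and $p$, and $\lambda$ is small. We write $q=1/p$ and $\|\cdot\|_n=\|\cdot\|_{P_n}$. Brackets $\langle\cdot\rangle$ average over neurons, and $1_\pm$ indicates $a_j=\pm1$.

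*Proof of Theorem 5.*

**Step 1: Rescaling.** The derivative of $w_j\cdot x_i$ vanishes almost everywhere on its zero set. So the chain rule holds for almost every $t$, whichever subgradients are chosen. It gives $\frac d{dt}F_n=-\|\dot{\mathbf W}\|_2^2$ and
$$\tfrac12\tfrac d{dt}\|1-\phi\|_n^2\le\lambda P_n[(1-\phi)\phi]\le\lambda\big(\|1-\phi\|_n-\|1-\phi\|_n^2\big).\tag{6}$$
Put $\beta=\lambda/(2\gamma^2)$, $\tau=\lambda t$, $u_j=\gamma\sqrt{2m}\,w_j$ and $g=(1-\phi)/\beta$. From now on, dots denote $d/d\tau$. Then
$$\phi=\gamma^{-1}\langle a\,\sigma(u\cdot x)\rangle,\qquad\dot u_j=\frac{a_j}\gamma P_n[g\sigma'_jx]-u_j,\qquad F_n=\frac{\beta^2}2\|g\|_n^2+\frac\beta2\langle\|u\|^2\rangle .$$
Let $T=\log m\le C\beta^{-1/20}$ and $\tau_1=8\log(1/\beta)$.

**Step 2: A reference trajectory.** Let $\omega_j=u_j(0)/\|u_j(0)\|$ and $Z_j=\|u_j(0)\|e^{-\tau}$. Define the deterministic function $\Theta(\tau)\in[1,2]$ by
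$$\Theta+\mathbb E\min(Z_1,\Theta)=2 .$$
Differentiation gives
$$\dot\Theta=\frac{\mathbb E[Z_1 1\{Z_1\le\Theta\}]}{1+\Pr(Z_1>\Theta)}\in[0,2-\Theta].$$
Hence $\theta:=\Theta+\dot\Theta\in[\Theta,2]$. The density of $\log Z_1$ is bounded uniformly in $m$ and $\tau$, so a second differentiation gives $|\dot\theta|\le C$.

Let $\psi$ represent $q$ as in (2). Set $\bar u_j=\rho_j\omega_j$, where
$$\rho_j=\begin{cases}Z_j+\Theta-2\beta\theta\psi(\omega_j),&a_j=1,\\(Z_j-\Theta)_+,&a_j=-1.\end{cases}$$
With $z_j=\omega_j1\{\rho_j>0\}$, we have $\dot{\bar u}_j=a_j\theta z_j-\bar u_j+O(\beta)$ almost everywhere. By the choice of $\Theta$ and $\psi$,
$$\zeta(\tau,x):=\gamma^{-1}\langle a\,\sigma(\bar u\cdot x)\rangle-(1-\beta\theta q(x))$$
is an average of $m$ independent centered variables. Therefore $\mathbb E\zeta^2\le C(e^{-2\tau}+1/m)$.

**Step 3: A good event.** Take $C_0=200$. With probability tending to one, all of the following hold.

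- **(E1)** The map $u\mapsto\gamma^{-1}P_n[q\,\sigma(u\cdot x)]-\|u\|$ is $\beta^4$-Lipschitz. Each of $|P_nq-1|$, $|P_nq^2-\chi|$ and $|\langle1_+\rangle-\frac12|$ is at most $\beta^4$.
- **(E2)** For all $x$, $\tau$ and $r>0$, both $\langle1\{|\omega\cdot x|\le r\}\rangle$ and $\langle1\{\Theta<Z\le\Theta+r\}\rangle$ are at most $Cr+\beta^4$.
- **(E3)** For all $j$, $Z_j(\tau_1)\ge\beta^{-7}$ and $Z_j(T-1)\le\beta$.
- **(E4)** $\int_0^Te^{\tau/2}\|\zeta\|_n^2\,d\tau\le1/\beta$ and $\|1-\phi_{\mathbf W(0)}\|_n\le1/\beta$.

Indeed, (E1) and (E2) follow from the VC uniform law for halfspaces, slabs and intervals, together with $P[q1\{u\cdot x>0\}x]=\gamma u/\|u\|$. For (E3), $d\ge3$ implies that $m^{-2/5}\le\|w_j(0)\|\le\log m$ for all $j$ with probability tending to one. Markov's inequality gives (E4).

Let $\Delta_j=u_j-\bar u_j$, $D=\langle\|\Delta\|^2\rangle$ and $h=g-\theta q$. By (6) and (E4), $\|g\|_n\le\beta^{-2}$ at all times. So $\dot\Delta_j=-\Delta_j+O(\beta^{-2})$. Since $\|\Delta_j(0)\|\le3$, we always have $\|\Delta_j\|\le C\beta^{-2}$.

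Call $\tau\in[0,T]$ *regular* if either $\tau\le\tau_1$, or both $\max_j\|\Delta_j\|\le\beta^{1/4}$ and $D\le\beta^{11/6}$.

**Step 4: The ReLU remainder.** On the sample, define $R_j=\gamma^{-1}(\sigma(\bar u_j\cdot x)-\sigma_j'\,\bar u_j\cdot x)$ and $R_\pm=\langle1_\pm R\rangle$. Then
$$\gamma^{-1}\sigma_j'\,\Delta_j\cdot x=\gamma^{-1}\big(\sigma(u_j\cdot x)-\sigma(\bar u_j\cdot x)\big)+R_j,\tag{7}$$
$$0\le R_j\le\gamma^{-1}|\bar u_j\cdot x|\,1\{|\bar u_j\cdot x|\le\|\Delta_j\|\}.$$
We claim that $R_\pm\le C\beta^{11/10}$ at regular times.

If $\tau\le\tau_1$, then by (E3), $R_j\neq0$ forces $|\omega_j\cdot x|\le C\beta^5$. So (E2) gives $R_\pm\le C\beta^{-2}\beta^4$.

Otherwise, put $r=\beta^{11/15}$. Neurons with $|\bar u_j\cdot x|>r$ contribute at most $CD/r\le C\beta^{11/10}$. A neuron with $0<|\bar u_j\cdot x|\le r$ has $|\omega_j\cdot x|\le\sqrt r$ or $0<\rho_j\le\sqrt r$, and the latter requires $a_j=-1$. By (E2), these neurons contribute at most $Cr^{3/2}=C\beta^{11/10}$. This proves the claim.

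Since $q$ is bounded below, at regular times
$$\beta^{-1}\|R_\pm\|_n^2\le C\beta^{1/10}P_n[qR_\pm].\tag{8}$$

**Step 5: Differential inequalities.** Let $I_j=\Delta_j\cdot(\gamma^{-1}P_n[q\sigma'_jx]-z_j)$. Subtracting the two evolution equations gives
$$\tfrac12\tfrac d{d\tau}\|\Delta_j\|^2=-\|\Delta_j\|^2+a_j\theta I_j+\frac{a_j}\gamma P_n[h\sigma'_j\,\Delta_j\cdot x]+O(\beta\|\Delta_j\|).\tag{9}$$
By (7) and (E1),
$$I_j=B_j+P_n[qR_j]+O(\beta^4\|\Delta_j\|),\qquad B_j:=\|u_j\|-\|\bar u_j\|-z_j\cdot\Delta_j\ge0 .\tag{10}$$
At a regular time, each neuron with $a_j=1$ has $\|\Delta_j\|<\rho_j$. By (E1), the subgradient $\gamma^{-1}P_n[q\sigma_j'x]$ is within $\beta^4$ of $u_j/\|u_j\|$. The Hessian of the norm at $u$ is at most $1/\|u\|$. Hence
$$I_j\le\frac{\|\Delta_j\|^2}{\rho_j-\|\Delta_j\|}+\beta^4\|\Delta_j\|\qquad(a_j=1).\tag{11}$$
The denominator is at least $\beta^{-7}/2$ up to $\tau_1$, and at least $\Theta-C\beta^{1/4}$ afterwards.

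Define $k(\tau)=-\frac12$ for $\tau\le\tau_1$ and $k(\tau)=\dot\Theta/\Theta+C\beta^{1/10}$ afterwards. Note that $\theta/\Theta-1=\dot\Theta/\Theta$. In (9), use (11) when $a_j=1$ and (10) when $a_j=-1$. At almost every regular time,
$$\tfrac d{d\tau}\|\Delta_j\|\le k\|\Delta_j\|+C(\|h\|_n+\beta).\tag{12}$$

Next, average (9) over the neurons. By (7), the terms involving $h$ average to
$$P_n[h(-\beta h-\zeta+R_+-R_-)]\le-\frac\beta2\|h\|_n^2+\frac C\beta\big(\|\zeta\|_n^2+\|R_+\|_n^2+\|R_-\|_n^2\big).$$
Apply (8). The $R_-$ term is absorbed by the term $-\theta P_n[qR_-]$ that comes from (10). For $R_+$, (10) and (11) give $P_n[qR_+]\le CD+C\beta^4\sqrt D$. Thus, at almost every regular time,
$$\tfrac12\dot D+\tfrac\beta2\|h\|_n^2+\langle1_-B\rangle\le kD+C\beta\sqrt D+C\beta^{-1}\|\zeta\|_n^2 .\tag{13}$$

**Step 6: All times up to $T$ are regular.** On $[0,\tau_1]$, use $C\beta\sqrt D\le D/4+C\beta^2$ and integrate (13) against $e^{(\tau-\tau_1)/2}$. Since $e^{-\tau_1/2}=\beta^4$, (E4) yields
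$$D(\tau_1)+\beta\int_0^{\tau_1}e^{(\tau-\tau_1)/2}\|h\|_n^2\,d\tau\le C\beta^2 .$$
Then (12) and Cauchy–Schwarz give $\max_j\|\Delta_j(\tau_1)\|\le C\beta^{1/2}$.

Let $[\tau_1,\tau_2]\subset[\tau_1,T]$ be the maximal interval of regular times starting at $\tau_1$. On it we have $\int k\le\log2+C\beta^{1/10}T\le C$. Also $\beta^{-1}\int\|\zeta\|_n^2\le\beta^2$ by (E4). Using $C\beta\sqrt D\le D/T+C\beta^2T$ in (13), Grönwall's inequality gives
$$\sup_{[\tau_1,\tau_2]}D+\int_{\tau_1}^{\tau_2}\big(\beta\|h\|_n^2+\langle1_-B\rangle\big)d\tau\le C\beta^2T^2\le C\beta^{19/10}.\tag{14}$$
By (12), on the same interval,
$$\max_j\|\Delta_j\|\le C(\beta^{1/2}+\sqrt T\beta^{9/20}+\beta T)\le C\beta^{17/40}.$$
Both bounds strictly improve on those defining regularity. By continuity, $\tau_2=T$.

**Step 7: The objective.** By (14), at some time in $[T-1,T]$ we have $\|h\|_n=o(1)$ and $D+\langle1_-B\rangle=o(\beta)$. At this time $\mathbb EZ_1=O(\beta)$, so $\Theta$ and $\theta$ equal $2+O(\beta)$. By (E3), neurons with $a_j=1$ have $\rho_j=2+O(\beta)$. The others have $\bar u_j=0$ and $B_j=\|u_j\|$. Therefore
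$$\langle\|u\|^2\rangle=\big\langle(\|u\|-2\cdot1_+)^2\big\rangle+4\langle a\|u\|\rangle+4\langle1_-\|u\|\rangle-4\langle1_+\rangle=4\langle a\|u\|\rangle-2+o(\beta).$$
By (E1), $\langle a\|u\|\rangle=P_n[q\phi]+O(\beta^4)=1-2\beta\chi+o(\beta)$. Also $\|g\|_n^2=4\chi+o(1)$. Hence
$$F_n=\beta-2\beta^2\chi+o(\beta^2).$$
For $L=1$ we have $F^\star=\Lambda/(2(1+\Lambda\chi))$, and $\Lambda=2\beta/\alpha^2=2\beta(1+O(\beta^4))$. So $F_n=F^\star+o(\beta^2)$ at this time.

Since $F_n$ is nonincreasing, $F_n(\mathbf W(t))\le F^\star+o(\beta^2)\le\Lambda$ for all $t\ge T/\lambda$. This gives $\|\mathbf W(t)\|_2=O(1)$ and, by Theorem 1, $N(\mathbf W(t))\le3$. Lemma 2 now gives $F(\mathbf W(t))\le F^\star+o(\beta^2)$ uniformly in such $t$, with probability tending to one. Both claims follow from Theorem 2(a), since $\varepsilon\asymp\beta\asymp\lambda$. □

## E FORMAL GUARANTEES FOR SEC. 4.2

Let $\mathsf C(\rho)=\pi^{-1}(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho)$, and let $c_\ell$ be its $\ell$-fold iterate, with $c_0(\rho)=\rho$. Put
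$$\kappa(\rho)=\sum_{\ell=1}^Lc_{\ell-1}(\rho)\prod_{i=\ell}^L\mathsf C'(c_{i-1}(\rho)),\qquad\kappa(1)=L .$$
Let $J_{\mathbf V}(x)$ be the Jacobian of $\phi_{\mathbf V}(x)$ in the parameters.

We use the following standard wide-network estimates (Anonymous, 2026, Proposition 1, Lemma 8 and Theorem 8, building on Zhou et al., 2026a). Fix $R$ and inputs $x,x'$. As $m\to\infty$, in probability and uniformly over $\mathbf V,\mathbf V'$ within distance $R$ of $\mathbf W(0)$,
$$J_{\mathbf V}(x)J_{\mathbf V}(x')^\top\to\kappa(x\cdot x')I_s,\qquad\phi_{\mathbf V'}(x)-\phi_{\mathbf V}(x)-J_{\mathbf V}(x)(\mathbf V'-\mathbf V)\to0 .\tag{15}$$
With probability tending to one, $\|W^\ell(0)\|_{\rm op}\le3\sqrt m$ for all $\ell$. On this event, $\mathbf V\mapsto\phi_{\mathbf V}(x)$ is Lipschitz on that ball, uniformly in $x$ and $m$.

*Proof of Theorem 6.*

**Step 1: The limiting recursion.** Let $z=1-\eta\lambda$, $\mathbf V(t)=z^{-t}\mathbf W(t)$ and $r_t=\phi_{\mathbf W(t)}-\mathbf c$. By homogeneity,
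$$\mathbf V(t+1)=\mathbf V(t)-\eta z^{(L-2)t-1}P_n[J_{\mathbf V(t)}^\top r_t].$$
We have $\mathbb E\|r_0(x)\|^2=s+1$. For fixed $\lambda$ and $n$, induction on $t\le T$ shows that $\|\mathbf V(t)-\mathbf W(0)\|_2$ and $\|r_t\|_{P_n}$ are bounded in probability as $m\to\infty$. Put $\eta_t=\eta z^{(L-1)(2t+1)}$ and $K_nf(x)=\int\kappa(x\cdot x')f(x')\,dP_n(x')$. By (15),
$$r_{t+1}=(z^L-\eta_tK_n)r_t-(1-z^L)\mathbf c+o(1)\tag{16}$$
in probability at each input. The uniform Lipschitz bound and dominated convergence extend this to $L^2(P)$.

Let $K$ be the same operator with $P$ in place of $P_n$. Let $\bar r_t$ solve (16) with $K$, no error term and $\bar r_0=r_0$. It is independent of the sample, and $\mathbb E\|\bar r_t\|_P^2$ is bounded uniformly in $m$. A variance bound in the reproducing kernel Hilbert space of $\kappa$ gives
$$\mathbb E\|(K_n-K)\bar r_t\|_\infty^2\le L^2\,\mathbb E\|\bar r_t\|_P^2/n .$$
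Since $|\kappa|\le L$, induction on $t$ shows that $r_t-\bar r_t\to0$ in probability, in both $L^2(P_n)$ and $L^2(P)$, as $m\to\infty$ and then $n\to\infty$.

**Step 2: The operator $K$.** The power series of $\mathsf C$ and of $\mathsf C'=\frac12+\pi^{-1}\arcsin$ have nonnegative coefficients, hence so does $\kappa$. In $\rho\,\mathsf C'(\rho)$, all positive even powers occur. In $\mathsf C'(\mathsf C(\rho))$, the constant and linear terms occur. For $L\ge2$, the summand $\ell=1$ of $\kappa$ therefore contains every power $\rho^i$ with $i\ge2$.

If $Kf=0$, it follows that $\int x^{\otimes i}f\,dP=0$ for all $i\ge2$. On the sphere these moments determine the measure $fP$, so $f=0$. Thus $K$ is injective on $L^2(P)$, with $0\preceq K\preceq L$. By rotation invariance, $Kq$ equals the constant $\bar\kappa=\int\kappa(x_1)\,dU>0$.

**Step 3: Small weight decay.** Set $\varepsilon_\lambda=(1-z^L)/(\bar\kappa\eta_T)$. Writing $1=Kq/\bar\kappa$ and solving the recursion gives
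$$\bar r_T=\prod_{t<T}(z^L-\eta_tK)\,r_0-\varepsilon_\lambda\big(\Phi_\lambda(K)q\big)\mathbf c,\qquad\Phi_\lambda(y)=\eta_Ty\sum_{t<T}\prod_{t<t'<T}(z^L-\eta_{t'}y).$$
For small $\lambda$ and $y\in[0,L]$, all factors lie in $[0,z^L]$. Moreover,
$$z^{LT}\asymp\lambda^{L\vartheta},\qquad\eta_T\asymp\lambda^{(2L-2)\vartheta},\qquad\varepsilon_\lambda\asymp\lambda/\eta_T .$$
Because $\vartheta>1/(3L-2)$, the first term of $\bar r_T$ has norm at most $o(\varepsilon_\lambda)\|r_0\|_P$.

Since $\eta_{t'}\ge\eta_T$, comparison with a geometric series gives $0\le\Phi_\lambda\le1$. Fix $y>0$ and $b>0$, and keep only the last $\lceil b/\eta_T\rceil$ summands. Because $\vartheta<1/(2L-2)$, we have $\lambda=o(\eta_T)$. Hence every factor in these summands equals $1-(1+o(1))\eta_Ty$, uniformly. This gives $\liminf_{\lambda\to0}\Phi_\lambda(y)\ge1-e^{-by}$. As $b$ is arbitrary, $\Phi_\lambda(y)\to1$.

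By injectivity of $K$ and the spectral theorem, $\Phi_\lambda(K)q\to q$ in $L^2(P)$. Thus $\bar r_T/\varepsilon_\lambda\to-q\mathbf c$ in $L^2(P)$, in probability and uniformly in $m$. Taking pointwise norms and using Step 1 completes the proof. □
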